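# Minimum-Cost Transversals in Posi-modular Submodular Systems with Constant Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a submodular and posi-modular function on a finite set $V$ with $f(\emptyset)=0$, given by a value oracle. For a demand function $d$ and nonnegative costs on $V$, we seek a cheapest set $R\subseteq V$ such that $d(X)\le f(X)$ for all $X\subseteq V-R$. We show that if $d$ is nonnegative and additive, then a strongly polynomial algorithm finds a set $R$ that costs *no more than the optimum* and satisfies $d(X)\le 56f(X)$ for all $X\subseteq V-R$. For the modulotone demands of the source location and external network problems, we obtain the same guarantee in polynomial time with 113 in place of 56.

One consequence is a constant-factor approximation, within the given budget, for label selection with an arbitrary symmetric submodular function. The best previous guarantee within the budget was polylogarithmic and applied only to graphs. We also show that, unless P = NP, no constant is attainable if either assumption on $f$ is dropped, or if $d$ is a maximum of polynomially many additive functions.

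## 1 Introduction

Let $(V,f,d)$ be a system of two set functions on a set $V$ of $n$ elements. A set $X$ is *deficient* if $f(X)<d(X)$. Sakashita, Makino, Nagamochi and Fujishige [13] studied the problem of finding a smallest set that meets every deficient set. They proved that the minimal deficient sets form a tree hypergraph when $f$ is posi-modular and $d$ is modulotone. From this they derived polynomial-time algorithms for the source location and external network problems when $f$ is also submodular.

That theory has two limits. Its demands describe clients that are served one at a time, and all elements have the same cost. If the clients are served together, then $d$ is additive, the tree structure disappears, and the problem is NP-hard. If costs are allowed, then source location in undirected graphs is already hard to approximate within a logarithmic factor [12].

We show that a constant factor in $f$ removes both limits, for every submodular and posi-modular $f$ and with no loss in cost. This gives constant guarantees for the following problems:

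1. Label selection with an arbitrary symmetric submodular function, under a cardinality or knapsack budget.
2. Minimum-cost source location, simultaneous source location and external network problems in graphs and hypergraphs.
3. The minimum-cost external network problem in graphs with concurrent multicommodity traffic.

Additive demands in graphs were studied by Andreev *et al.* [1]. They found a solution with the optimum number of sources that exceeds the capacities by a factor $O(\log^2 n\log\log n)$. Guillory and Bilmes [8] considered symmetric submodular functions in connection with active learning. Their greedy algorithm enlarges the budget by a logarithmic factor. Cohen-Addad, Lattanzi and Meierhans [3] asked for an approximation that respects the budget. John, Meierhans and Probst Gutenberg [11] obtained the factor $\tilde O(\log^{1.5}n)$ for graphs with polynomially bounded weights.

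Both [1] and [11] replace the graph by a tree that approximates all of its cuts. This loses a factor $\Omega(\log n)$ in general (see [11]). For oracle functions the loss is much larger: polynomially many queries cannot approximate even a matroid rank function everywhere within $o(\sqrt n/\log n)$ [6].

Our algorithm has two known ingredients. The first is Wolsey's greedy rule [14], applied to the maximum deficiency as in [8]. The second is a deletion pass, as in [2, 7]. The new part is the analysis, which depends on running the two phases with different multiples of $f$. We divide the chosen elements into those that can be charged directly to private parts of an optimal solution and those that cannot. Submodularity and posi-modularity imply that the latter contribute little compared with the demand around them. The uncharged part of the optimal solution then pays for them.

Section 2 states the results, and Section 3 shows that their assumptions are needed. Sections 4 and 5 treat additive and modulotone demands, respectively. Section 6 gives the applications, and Section 7 lists open questions.

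## 2 Preliminaries

### 2.1 Set functions

For $x\in\mathbb R^V$ we write $x(X)=\sum_{v\in X}x(v)$. A function $f:2^V\to\mathbb R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y),$$
and *posi-modular* if
$$f(X)+f(Y)\ge f(X-Y)+f(Y-X),$$
for all $X,Y\subseteq V$. It is *supermodular* if $-f$ is submodular.

Except in Section 3, $f$ is submodular and posi-modular, and $f(\emptyset)=0$. Among functions vanishing at $\emptyset$, this class contains the symmetric submodular functions, the nondecreasing submodular functions, and their sums. Posi-modularity with $X=Y$ gives $f\ge0$, and hence
$$f(X-Y)\le f(X)+f(Y)\qquad(X,Y\subseteq V).\tag{1}$$

For a supermodular function $g$ with $g(\emptyset)=0$, put $\hat g(Y)=\max_{X\subseteq Y}g(X)$. Given an ordering $v_1,\dots,v_n$ of $V$, let $N_i=\{v_i,\dots,v_n\}$ and $N_{n+1}=\emptyset$. The *marginal vector* of $\hat g$ for this ordering is defined by $x(v_i)=\hat g(N_i)-\hat g(N_{i+1})$. The following facts are standard (see [4]).

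**Lemma 1** *The function $\hat g$ is nondecreasing and supermodular. Every marginal vector $x$ is nonnegative and satisfies*
$$\hat g(X)\le x(X)\le \hat g(V)-\hat g(V-X)\qquad(X\subseteq V).$$

**Proof.** Monotonicity is clear. Supermodularity follows by taking the union and intersection of two maximizers. For $v_i\in X$ it gives
$$\hat g(X\cap N_i)-\hat g(X\cap N_{i+1})\le x(v_i)\le\hat g((V-X)\cup N_i)-\hat g((V-X)\cup N_{i+1}).$$
Both bounds telescope when summed over $v_i\in X$. □

For $\mu\in\mathbb R_+^V$ and $\alpha\ge1$, define the maximum deficiency
$$\delta_\alpha(Y)=\max\{\mu(X)-\alpha f(X)\mid X\subseteq Y\}.$$
Each value of $\delta_\alpha$ is computed by one submodular function minimization.

**Lemma 2** *Every marginal vector $x$ of $\delta_\alpha$ satisfies $|x(X)-\mu(X)|\le\alpha f(X)$ for all $X\subseteq V$.*

**Proof.** Lemma 1 gives $x(X)\ge\mu(X)-\alpha f(X)$. Let $M$ attain $\delta_\alpha(V)$. By (1),
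$$\delta_\alpha(V-X)\ge\mu(M-X)-\alpha f(M-X)\ge\delta_\alpha(V)-\mu(X)-\alpha f(X).$$
The upper bound now follows from Lemma 1. □

### 2.2 Transversals with violation

Let $d:2^V\to\mathbb R$ satisfy $d(\emptyset)=0$, and let $c\in\mathbb R_+^V$. A set $R\subseteq V$ is *$\alpha$-feasible* if
$$d(X)\le\alpha f(X)\quad\text{for all }X\subseteq V-R.$$
It is *feasible* if it is 1-feasible. The set $V$ is always feasible. Let $\mathrm{OPT}$ denote the minimum of $c(R)$ over feasible sets $R$.

Our main result is the following.

**Theorem 3** *Let $f$ be submodular and posi-modular with $f(\emptyset)=0$. Let $d(X)=\mu(X)$ with $\mu\in\mathbb R_+^V$, and let $c\in\mathbb R_+^V$. Then a 56-feasible set $R$ with $c(R)\le\mathrm{OPT}$ can be found deterministically in strongly polynomial time, using $O(n^2)$ submodular function minimizations.*

Following [13], $d$ is *modulotone* if every nonempty set $X$ contains an element $v$ such that $d(Y)\ge d(X)$ whenever $v\in Y\subseteq X$. The two principal examples are
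$$d(X)=\max_{v\in X}p(v)\qquad\text{and}\qquad d(X)=\max_{u\in X,\ v\notin X}r(u,v),\tag{2}$$
where $p,r\ge0$ and an empty maximum is zero.

**Theorem 4** *Let $f$ and $c$ be as in Theorem 3, let $d$ have one of the forms (2), and let all data be rational. Then a 113-feasible set $R$ with $c(R)\le\mathrm{OPT}$ can be found in polynomial time.*

## 3 Intractable Systems

In this section all costs are one. By the *$\alpha$-problem* we mean the problem of finding an $\alpha$-feasible set of size at most $\mathrm{OPT}$. We first note that some violation is unavoidable (cf. [1, 3]).

**Proposition 5** *For $1\le\alpha<3/2$, the $\alpha$-problem is NP-hard even if $f$ is the cut function of a graph and $d$ is additive.*

**Proof.** Take a graph of maximum degree 3, and let $\mu(v)$ be the degree of $v$. An independent set $X$ has $\mu(X)=f(X)$. The two ends of an edge form a set $X$ with $f(X)=\mu(X)-2\le\frac23\mu(X)$. Thus the feasible sets and the $\alpha$-feasible sets are both exactly the vertex covers. Minimum vertex cover is NP-hard on these graphs [5]. □

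**Proposition 6** *For every fixed $\alpha\ge1$, the $\alpha$-problem is NP-hard in each of the following cases, where $f\ge0$ and $f(\emptyset)=0$:*

(i) *$f$ is submodular and $d$ is additive;*

(ii) *$f$ is posi-modular and $d$ is additive;*

(iii) *$f$ is submodular and posi-modular, and $d$ is the maximum of a list of nonnegative additive functions.*

**Proof.** We may assume that $\alpha$ is an integer. Let $H$ be a graph.

For (i), form a digraph on $V(H)\cup E(H)$ with arcs $(u,e)$ and $(v,e)$ for each edge $e=uv$. Let $f(X)$ count the arcs entering $X$, and let $d(X)=|X\cap E(H)|$. Each triple $\{u,v,e\}$ has $f=0$ and $d=1$, and a set meeting all these triples is feasible. Hence $\alpha$-feasibility coincides with feasibility, and $\mathrm{OPT}$ is the vertex cover number of $H$.

For (ii) and (iii), let $V=V(H)$. In (ii), put $d(X)=|X|$. Let $f(X)=1$ for nonempty cliques $X$ and $f(X)=n$ for all other nonempty sets. This $f$ is nondecreasing and hence posi-modular. In (iii), put $f(X)=1$ for all $X\neq\emptyset$. Let $d(X)$ be the maximum of $|X\cap K|$ over cliques $K$ with at most $\alpha+1$ vertices.

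In both cases, $R$ is feasible exactly when $V-R$ is independent. It is $\alpha$-feasible exactly when $V-R$ contains no clique of size $\alpha+1$. Let $a$ be the independence number of $H$. By the Erdős–Szekeres bound on Ramsey numbers, a solution $R$ of the $\alpha$-problem satisfies
$$a\le|V-R|<\binom{a+\alpha}{\alpha}\le(2a)^\alpha .$$
Thus $\frac12|V-R|^{1/\alpha}$ estimates $a$ within a factor $2n^{1-1/\alpha}$. Estimating $a$ within $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$ [15]. □

## 4 Systems with Additive Demands

This section proves Theorem 3. Elements of cost zero can be put into $R$ and removed from $V$, because restriction preserves the assumptions on $f$. We therefore assume $c>0$. Throughout the section we write
$$h(X)=\mu(X)-2f(X),\qquad q(X)=f(X)-\tfrac1{56}\mu(X).$$
The function $h$ is supermodular, $q$ is submodular, and $h=\frac{27}{28}\mu-2q$.

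### 4.1 The algorithm

**Algorithm GreedyTransversal**

**Input:** An oracle for $f$, demands $\mu$ and positive costs $c$.

**Output:** A 56-feasible set $R$ with $c(R)\le\mathrm{OPT}$.

**Step 1.** Put $N_1:=V$. For $i=1,\dots,n$, choose $v_i\in N_i$ to maximize
$$\frac{\delta_2(N_i)-\delta_2(N_i-\{v\})}{c(v)}$$
over $v\in N_i$, and put $N_{i+1}:=N_i-\{v_i\}$.

**Step 2.** Put $I:=\emptyset$. For $i=n,\dots,1$, add $v_i$ to $I$ if $\delta_{56}(I\cup\{v_i\})=0$.

**Step 3.** Output $R:=V-I$. □

The algorithm performs $O(n^2)$ submodular function minimizations, each in strongly polynomial time [10]. Its output is 56-feasible, that is,
$$q(X)\ge0\qquad(X\subseteq V-R).\tag{3}$$
It remains to bound the cost.

Let $w$ be the marginal vector of $\delta_2$ for the ordering found in Step 1. Put $\rho(v)=w(v)/c(v)$ and $N(v_i)=N_i$. The supermodularity of $\delta_2$ and the greedy choice give $\rho(v_1)\ge\dots\ge\rho(v_n)$ and
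$$\delta_2(N(v))-\delta_2(N(v)-Q)\le\rho(v)\,c(Q)\qquad(Q\subseteq N(v)).\tag{4}$$

Each $s\in R$ failed the test in Step 2. Hence it has a *witness* $X_s$ such that
$$X_s\subseteq N(s),\qquad X_s\cap R=\{s\},\qquad q(X_s)<0.\tag{5}$$
In particular $\delta_2(N(s))>0$, so (4) with $Q=N(s)$ shows that $\rho(s)>0$.

**Lemma 7** *Let $s\in R$ and $Q\subseteq X\subseteq N(s)$. There is a set $E\subseteq X-Q$ such that*
$$h(X)-h(E)\le\rho(s)\,c(Q).$$
*If $s\in X$ and $c(Q)<c(s)$, then $E$ can be chosen to contain $s$.*

**Proof.** Write $N=N(s)$. Let $M$ attain $\delta_2(N-Q)$, and put $E=M\cap X$. By supermodularity and (4),
$$h(X)-h(E)\le h(M\cup X)-h(M)\le\delta_2(N)-\delta_2(N-Q)\le\rho(s)c(Q).$$
If $c(Q)<c(s)$, then $h(M)>\delta_2(N)-w(s)=\delta_2(N-\{s\})$. This forces $s\in M$. □

### 4.2 Structure of the witnesses

For $T\subseteq R$ and $s\in T$, define
$$Z(T)=\bigcup_{t\in T}X_t,\qquad P_s(T)=X_s-Z(T-\{s\}).$$
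We call $P_s(T)$ the *private part* of $s$ in $T$. The private parts are pairwise disjoint, and $s\in P_s(T)$. The next lemma shows that every union of private parts has a small value of $f$.

**Lemma 8** *Let $U\subseteq T\subseteq R$, $Z=Z(T)$ and $P=\bigcup_{s\in U}P_s(T)$. Then*
$$f(P)\le f(Z)+f(Z-P)\le\frac{2\mu(Z)-\mu(P)}{56}.$$

**Proof.** The first inequality follows from (1). The second is equivalent to $q(Z)+q(Z-P)\le0$.

Let $s\in R$ and $s\notin Y$. Then $Y\cap X_s\subseteq V-R$. Submodularity, (3) and (5) give
$$q(Y\cup X_s)\le q(Y)-q(Y\cap X_s)\le q(Y).\tag{6}$$
List $T$ as $t_1,t_2,\dots$, and put $F_j=X_{t_j}\cap(X_{t_1}\cup\dots\cup X_{t_{j-1}})$. Repeated use of (6) gives $q(Z)\le-\sum_jq(F_j)$.

The set $A=\bigcup_jF_j$ consists of the elements lying in at least two of these witnesses, so $A\subseteq V-R$. On subsets of $V-R$, the function $q$ is nonnegative and submodular, and hence subadditive. Therefore
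$$q(A)\le\sum_jq(F_j)\le-q(Z).$$
Finally, $Z-P$ is obtained from $A$ by adding the witnesses $X_s$ with $s\in T-U$, one at a time. By (6), $q(Z-P)\le q(A)$. □

### 4.3 Locked sets

Fix a feasible set $R^*$ with $c(R^*)=\mathrm{OPT}$. Let $\varphi$ be the marginal vector of $\delta_1$ for an ordering that lists $R^*$ first. Since $\delta_1(V-R^*)=0$, the vector $\varphi$ vanishes outside $R^*$. One may think of $\varphi(u)$ as the amount supplied by $u$ in the optimal solution. By Lemma 2,
$$|\varphi(X)-\mu(X)|\le f(X),\qquad w(X)\le\mu(X)+2f(X)\qquad(X\subseteq V).\tag{7}$$

We say that a set $Q\subseteq R^*$ *pays for* $s\in R$ if
$$c(Q)\ge c(s)\qquad\text{and}\qquad\varphi(Q)\le\tfrac43\,\rho(s)\,c(Q).\tag{8}$$
The second condition will ensure that charging $c(s)$ to $Q$ uses up little of the supply $\varphi$.

An element $s\in T$ is *free in $T$* if some subset of $R^*\cap P_s(T)$ pays for it. A set $T\subseteq R$ is *locked* if none of its elements is free in $T$. Private parts shrink when $T$ grows, so a union of locked sets is locked.

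The following estimate is the central step of the proof.

**Lemma 9** *If $T$ is locked and $Z=Z(T)$, then $\frac43w(T)\le\mu(Z)-16f(Z)$.*

**Proof.** Write $m=\mu(Z)$, $P_s=P_s(T)$, $P=\bigcup_{s\in T}P_s$ and $A=Z-P$. Note that $A\subseteq V-R$. For $s\in T$, put
$$Q_s=R^*\cap P_s,\qquad\gamma_s=\rho(s)\,c(Q_s).$$
Let $T'=\{s\in T\mid c(Q_s)<c(s)\}$ and $T''=T-T'$. Let $P'$ and $P''$ be the unions of the sets $P_s$ over $T'$ and $T''$, respectively. We bound $\sum_{s\in T}\gamma_s$ from above and from below.

For $s\in T'$ we have $\gamma_s\le w(s)$. Since $T'\subseteq P'$, inequality (7) and Lemma 8 give
$$\sum_{s\in T'}\gamma_s\le w(P')\le\mu(P')+\frac{4m}{56}.$$
For $s\in T''$ we have $w(s)\le\gamma_s$. Moreover $\frac43\gamma_s<\varphi(Q_s)$, because $Q_s$ does not pay for $s$. Hence
$$\sum_{s\in T''}\gamma_s+\frac13w(T'')\le\varphi(P'')\le\mu(P'')+\frac{2m}{56}.$$
Adding the two bounds, we obtain
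$$\sum_{s\in T}\gamma_s+\frac13w(T'')\le\mu(P)+\frac{6m}{56}.\tag{9}$$

For the lower bound, apply Lemma 7 to $X_s$ and $Q_s$, and let $E_s$ be the resulting set. Put $D_s=E_s\cap P_s$ and $D=\bigcup_{s\in T}D_s$. Then $D\cap R^*=\emptyset$ and $T'\subseteq D$. The feasibility of $R^*$ and (7) give
$$\mu(D)\le f(D),\qquad w(T')\le\mu(D)+2f(D)\le3f(D).\tag{10}$$

We have $A\cup E_s=A\cup D_s$, and $q(A\cap E_s)\ge0$ by (3). Submodularity therefore gives $q(E_s)\ge q(A\cup D_s)-q(A)$. Using also $q(X_s)<0$, we find
$$
\begin{aligned}
\gamma_s\ \ge\ h(X_s)-h(E_s)
&=\tfrac{27}{28}\mu(X_s-E_s)+2q(E_s)-2q(X_s)\\
&\ge\tfrac{27}{28}\mu(P_s-D_s)+2\{q(A\cup D_s)-q(A)\}.
\end{aligned}
$$
The sets $D_s$ are disjoint from each other and from $A$. Summing over $s\in T$ yields
$$
\begin{aligned}
\sum_{s\in T}\gamma_s
&\ge\tfrac{27}{28}\mu(P-D)+2\{q(A\cup D)-q(A)\}&&\text{(by submodularity)}\\
&=\tfrac{27}{28}\mu(P)-\mu(D)+2f(A\cup D)-2f(A)\\
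&\ge\tfrac{27}{28}\mu(P)-\mu(D)+2f(D)-4f(A)&&\text{(by (1))}\\
&\ge\tfrac{27}{28}\mu(P)+\tfrac13w(T')-4f(A)&&\text{(by (10))}\\
&\ge\mu(P)+\tfrac13w(T')-\frac{8m}{56}+4f(Z)&&\text{(by Lemma 8).}
\end{aligned}
$$
Comparison with (9) gives $\frac13w(T)\le\frac{14m}{56}-4f(Z)$. Multiplying by 4 proves the lemma. □

### 4.4 Charging the cost

List $R$ as $s_1,\dots,s_k$ in the order in which Step 2 examines its elements. Then $\rho(s_1)\le\dots\le\rho(s_k)$ and $N(s_1)\subseteq\dots\subseteq N(s_k)$.

For $0\le i\le k$, let $T_i$ be the largest locked subset of $\{s_1,\dots,s_i\}$, and put $Z_i=Z(T_i)$. Both sequences are nondecreasing. Let
$$B=\{s_i\mid s_i\in T_i,\ 1\le i\le k\}.$$
We first pay for the elements outside $B$.

**Lemma 10** *There are pairwise disjoint sets $Q_s\subseteq R^*$, for $s\in R-B$, such that $Q_s$ pays for $s$, and $Q_s\cap Z_i=\emptyset$ whenever $s\notin T_i$.*

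**Proof.** Put $T_{k+1}=R$ and $Z_{k+1}=Z(R)$. For $1\le i\le k$, let
$$J_i=(T_{i+1}-T_i)\cap\{s_1,\dots,s_i\}.$$
These sets partition $R-B$. Indeed, if $s_j\notin T_j$, then $s_j\in J_i$ for the largest $i$ such that $s_j\notin T_i$.

Fix $i$ and start with $J=J_i$. As long as $J\ne\emptyset$, the set $T_i\cup J$ is not locked, by the maximality of $T_i$. Hence it has a free element $s$. This element lies in $J$, since otherwise it would also be free in $T_i$. Choose $Q_s\subseteq P_s(T_i\cup J)$ that pays for $s$, remove $s$ from $J$, and repeat.

Each $Q_s$ avoids the witnesses of the elements that remain. Thus the sets chosen for $J_i$ are pairwise disjoint, and they lie in $Z_{i+1}-Z_i$. It follows that sets chosen for different indices are disjoint as well. If $s\in J_i$ and $Q_s$ meets $Z_j$, then $j\ge i+1$, and so $s\in T_j$. □

Take the sets $Q_s$ of Lemma 10. Define $y(u)=c(s)/c(Q_s)$ for $u\in Q_s$, and $y(u)=0$ for all other $u$. Then $0\le y\le1$ and
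$$c(R-B)=\sum_{u\in R^*}y(u)c(u).\tag{11}$$
By (8), $\sum_{u\in Q_s}y(u)\varphi(u)\le\frac43\rho(s)c(s)=\frac43w(s)$. Lemma 10 therefore gives
$$\sum_{u\in Z_i}y(u)\varphi(u)\le\tfrac43w(T_i-B)\qquad(0\le i\le k).\tag{12}$$

We now show that the rest of the optimal solution pays for $B$.

**Lemma 11** *We have $c(B)\le\sum_{u\in R^*}(1-y(u))\,c(u)$.*

**Proof.** For $\theta>0$, put
$$B_\theta=\{s\in B\mid\theta w(s)\le c(s)\},\qquad L_\theta=\{u\in R^*\mid\theta\varphi(u)\le\tfrac43c(u)\}.$$
We claim that
$$\tfrac43w(B_\theta)\le\sum_{u\in L_\theta}(1-y(u))\,\varphi(u).\tag{13}$$

Let $i$ be the number of elements $s\in R$ with $\rho(s)\le1/\theta$. Then $B_\theta=B\cap T_i$. The claim is trivial if $i=0$, so assume $i\ge1$. Write $Z=Z_i$ and $Q=(R^*\cap Z)-L_\theta$.

Since $Z\subseteq N(s_i)$, Lemma 7 gives a set $E\subseteq Z-Q$ with
$$h(Z)-h(E)\le c(Q)/\theta\le\tfrac34\varphi(Q).$$
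On the other hand, (7), (1) and $f(E)\ge0$ give
$$\varphi(Q)\le\varphi(Z-E)\le\mu(Z-E)+f(Z)+f(E)\le h(Z)-h(E)+3f(Z).$$
Hence $\varphi(Q)\le12f(Z)$. It follows that
$$
\begin{aligned}
\sum_{u\in L_\theta}(1-y(u))\varphi(u)
&\ge\varphi(Z)-\varphi(Q)-\sum_{u\in Z}y(u)\varphi(u)\\
&\ge\mu(Z)-13f(Z)-\tfrac43w(T_i-B)&&\text{(by (7) and (12))}\\
&\ge\tfrac43w(T_i\cap B)&&\text{(by Lemma 9).}
\end{aligned}
$$
This proves (13).

Integrate (13) over $0<\theta<\infty$. Each $s\in B$ has $w(s)>0$ and contributes exactly $\frac43c(s)$ to the left side. Each $u\in R^*$ contributes at most $\frac43(1-y(u))c(u)$ to the right side. □

Equation (11) and Lemma 11 give $c(R)\le c(R^*)$. This completes the proof of Theorem 3.

## 5 Systems with Modulotone Demands

We show that a modulotone demand can be replaced by a single additive demand, at the price of a constant factor. Let $b$ be an optimal solution of the linear program
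$$
\begin{aligned}
\text{Minimize}\quad&b(V)\\
\text{subject to}\quad&f(X)+b(X)\ge d(X)\quad\text{for all }X\subseteq V,\\
&b\ge0.
\end{aligned}\tag{14}
$$

**Lemma 12** *Let $d$ be modulotone, and let $R$ be feasible for $d$. Then $b(Y)\le2f(Y)$ for all $Y\subseteq V-R$.*

**Proof.** Define
$$g_1(W)=f(Y)-f(Y\cup W)\quad(W\subseteq V-Y),\qquad g_2(W)=f(Y)-f(Y-W)\quad(W\subseteq Y).$$
Both functions are supermodular, vanish at $\emptyset$, and are at most $f(Y)$. Apply Lemma 1 on the ground sets $V-Y$ and $Y$, and join the two marginal vectors. This gives $x\in\mathbb R_+^V$ with $x(V)\le2f(Y)$ and $x(W)\ge g_j(W)$ on the domain of each $g_j$.

For every $X\subseteq V$, submodularity and posi-modularity respectively give
$$f(X\cap Y)\le f(X)+g_1(X-Y),\qquad f(X-Y)\le f(X)+g_2(X\cap Y).$$
Thus both $f(X\cap Y)$ and $f(X-Y)$ are at most $f(X)+x(X)$.

Define $b'$ by $b'(X)=b(X-Y)+x(X)$. The feasibility of $R$ gives
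$$d(X\cap Y)\le f(X\cap Y)\le f(X)+b'(X),$$
and the constraints of (14) give
$$d(X-Y)\le f(X-Y)+b(X-Y)\le f(X)+b'(X).$$
Since $d$ is modulotone, $d(X)\le\max\{d(X\cap Y),d(X-Y)\}$. Hence $b'$ satisfies the constraints of (14). The optimality of $b$ implies $b(Y)\le x(V)\le2f(Y)$. □

**Proof of Theorem 4.** For the demands (2), the constraints of (14) can be separated by minimizing the submodular function $f+b$. One minimizes over the sets containing a given element, or over the sets containing one given element and avoiding another. The ellipsoid method therefore finds $b$ in polynomial time [9].

Apply Theorem 3 with $\mu=b/2$. By Lemma 12, every set that is feasible for $d$ is feasible for $\mu$. Hence the output $R$ costs at most $\mathrm{OPT}$. For $X\subseteq V-R$, we have $d(X)\le f(X)+b(X)\le113f(X)$. □

The same proof applies to any modulotone $d$ for which the constraints of (14) can be separated in polynomial time.

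## 6 Applications

All data in this section are rational.

### 6.1 Label selection

Let $f$ be a symmetric submodular function with $f(\emptyset)=0$, and let $\mu$ be a positive weight vector. Put
$$\Psi(R)=\min\{f(X)/\mu(X)\mid\emptyset\ne X\subseteq V-R\},$$
with $\Psi(V)=\infty$. The label selection problem asks to maximize $\Psi(R)$ subject to a budget constraint $c(R)\le K$, where $K\ge0$. The problem of [8] has unit weights and unit costs. In [3, 11], $f$ is moreover the cut function of a graph.

**Corollary 13** *For every integer-valued symmetric submodular $f$ with $f(\emptyset)=0$, positive integer weights and nonnegative costs, label selection has a polynomial-time 57-approximation that respects the budget.*

**Proof.** We may assume that $K<c(V)$ and that the optimum $\Psi^*$ is positive. Then $1/\mu(V)\le\Psi^*\le\max_vf(\{v\})$. Apply Theorem 3 to the demand $\tau\mu$ for every value $\tau=(57/56)^j/\mu(V)$, $j=0,1,\dots$, in this interval. Return the best output that respects the budget, or $\emptyset$ if there is none.

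One of these values satisfies $\frac{56}{57}\Psi^*\le\tau\le\Psi^*$. For that value, the output has cost at most $K$ and satisfies $\Psi(R)\ge\tau/56\ge\Psi^*/57$. □

### 6.2 Source location and external networks

Let $f$ be the cut function of a capacitated graph or hypergraph. Additive demands give the simultaneous source location problem [1]. The two demands in (2) give the source location problem and the external network problem [13]. Theorems 3 and 4 therefore imply the following.

**Corollary 14** *In capacitated undirected graphs and hypergraphs with nonnegative vertex costs, each of these three problems has a polynomial-time algorithm whose output costs at most the optimum. The output meets all requirements once the capacities are multiplied by 56 for simultaneous source location, and by 113 for the other two problems.*

The external network problem above tests one pair of vertices at a time. For graphs we can also require concurrent routing. Let $G$ be a capacitated undirected graph with a list of traffic matrices. Let $G/R$ be obtained by contracting $R$ to one vertex, with $G/\emptyset=G$. Call $R$ *$\alpha$-adequate* if each matrix can be routed as a fractional multicommodity flow in $G/R$ after all capacities are multiplied by $\alpha$.

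**Corollary 15** *One can find in polynomial time a 113-adequate set that costs no more than a cheapest 1-adequate set.*

**Proof.** For $b\in\mathbb R_+^V$, form $G_b$ by adding a vertex $z$ and an edge $zv$ of capacity $b(v)$ for each $v\in V$. Choose $b$ to minimize $b(V)$ subject to every matrix being routable in $G_b$. This is a linear program of polynomial size.

Let $R^*$ be 1-adequate and $Y\subseteq V-R^*$. We show that $b(Y)\le2f(Y)$. Let $x(v)$ be the total capacity of the edges at $v$ that cross the cut $Y$. Define $b'(X)=b(X-Y)+x(X)$, and fix one of the matrices.

- In its routing in $G_b$, contract $Y\cup\{z\}$ to $z$. The resulting flow fits in the subgraph of $G_{b'}$ induced by $(V-Y)\cup\{z\}$.
- In its routing in $G/R^*$, contract $V-Y$ to $z$. The resulting flow fits in the subgraph of $G_{b'}$ induced by $Y\cup\{z\}$.

These two subgraphs have no common edge. A pair of vertices on one side of the cut is served by the flow on that side. A pair separated by the cut is served by joining its two flows at $z$. Thus every matrix is routable in $G_{b'}$, and the optimality of $b$ gives $b(Y)\le x(V)=2f(Y)$.

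Theorem 3 with $\mu=b/2$ now yields a set $R$ of the required cost such that $b(X)\le112f(X)$ for all $X\subseteq V-R$. If $R=\emptyset$, then $b=0$ and we are done. Otherwise, the max-flow min-cut theorem gives a flow from $R$ that delivers $b(v)$ to every $v\notin R$ within 112 times the capacities. Identify $z$ with the contracted set $R$, and replace each edge $zv$ by the flow paths ending at $v$. Every routing in $G_b$ then becomes a routing in $G/R$ within 113 times the capacities. □

## 7 Concluding Remarks

For submodular and posi-modular systems, we have shown that a constant violation suffices to reach the optimum cost. This holds for additive demands and for the demands (2). The proof of Theorem 3 uses posi-modularity only through $f\ge0$ and inequality (1), so it applies to every submodular function with these properties and $f(\emptyset)=0$.

Two questions remain open. First, if P ≠ NP, the best constant in Theorem 3 lies between $3/2$ and $56$, and we do not know its value. Second, suppose that $d$ is the maximum of $\ell$ nonnegative additive functions. Applying Theorem 3 to their average gives violation $56\ell$, while Proposition 6 rules out a bound independent of $\ell$ unless P = NP. We do not know whether $O(\log\ell)$ is attainable.
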